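# The Slowest Network for Metropolis Consensus, with an Application to Distributed Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks which connected graph on $N$ agents is worst for the regret guarantee of the Dist-UCB algorithm of Zhu, Sandhu and Liu. The guarantee depends on the graph through $\rho_2$, the second largest absolute eigenvalue of the Metropolis matrix. It is shown that, for all sufficiently large $N$, the maximizers of $\rho_2$ are not paths. They are dumbbells whose two bells each contain $(3N^2/\pi^2)^{1/3}$ agents, rounded up or down. The largest value of $1/(1-\rho_2)$ is shown to be $3N^2/\pi^2+\frac65(9N/\pi^4)^{1/3}+\frac14+O(N^{-1/3})$, which improves the earlier bound $4N^2$. A sharp bound on effective resistance under Metropolis weights is also provided, and it yields $1/(1-\rho_2)\le 3N(N-1)/4$ for every $N\ge3$.**

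## I. Introduction

Metropolis weights [2] allow a network to compute averages when each agent knows only its own degree and those of its neighbors. Zhu, Sandhu and Liu [1] used them in a cooperative bandit algorithm named Dist-UCB, and they also underlie the later algorithms of [3]. The speed of averaging is governed by $\rho_2$, the second largest absolute eigenvalue of the Metropolis matrix.

The order of magnitude of the worst case is known. The work of [4] proved a quadratic bound on the hitting times of Metropolis walks. From it, the work of [5] derived a relaxation time of at most $71N^2$ for lazy Metropolis weights. The work of [6] reduced this to $8N^2$, and obtained $1/(1-\rho_2)\le4N^2$ for the weights studied here. To our knowledge, neither the best constant nor the worst graphs have been determined.

Sharp answers exist for other weights. The path minimizes the algebraic connectivity [7], and trees of a given diameter were treated in [8]. For the simple random walk, the work of [9] proved that the largest relaxation time is $(1+o(1))N^3/54$. Proofs of the Aldous–Fill conjecture, which concerns regular graphs, were recently given in [10], [11]. These results do not settle the Metropolis problem, in which adding an edge can weaken the edges next to it while the stationary distribution stays uniform.

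Our question comes from the discussion in [1], which interprets its regret bound as saying that better connected networks generally have better guarantees. This suggests that the path should be the worst network. We show that the path gives the right leading constant but is not extremal. A worst network is obtained by *adding* $\Theta(N^{4/3})$ edges to a path, so that each end becomes a clique of order $N^{2/3}$. We also determine the largest relaxation time up to an additive error that tends to zero.

The analysis uses the classical theory of electrical networks [12], the standard count of degrees along a shortest path (as in [4]), and the standard device of a randomly shifted grid. Deleting an edge from an extremal graph was used in [9]. Here we sum the resulting inequality over many edges at once, which shows that large parts of an extremal graph without a bottleneck dissipate little energy.

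## II. Problem Formulation

Let $\mathbb G$ be a simple, undirected, connected graph on $[N]=\{1,\dots,N\}$, with $N\ge3$. Let $s_v$ be one plus the degree of vertex $v$, and give each edge $e=(u,v)$ the *resistance*
$$r_e=\max\{s_u,s_v\}.$$
The Metropolis matrix $W$ has $w_{uv}=1/r_e$ on edges, zero at the other off-diagonal positions, and row sums equal to one. Put $\Lambda=I-W$. For $g\in\mathbb R^N$ with average $\bar g$, define
$$\mathcal D_{\mathbb G}(g)=g^\top\Lambda g=\sum_{e=(u,v)}\frac{(g_u-g_v)^2}{r_e},\qquad V(g)=\sum_v(g_v-\bar g)^2 .$$
The relaxation time $\tau(\mathbb G)$ is the maximum of $V(g)/\mathcal D_{\mathbb G}(g)$ over nonconstant $g$. It is the reciprocal of the smallest positive eigenvalue of $\Lambda$. All resistances of the path $\mathbb P_N$ equal 3, so
$$\tau(\mathbb P_N)=\frac{3}{4\sin^2(\pi/2N)}\ge\frac{3N^2}{\pi^2}.\tag{1}$$

Since $w_{vv}\ge1/N$, all eigenvalues of $W$ are at least $-1+2/N$. Hence
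$$\tau(\mathbb G)\le\frac1{1-\rho_2}\le\max\{\tau(\mathbb G),N/2\}.\tag{2}$$
By (1) and (2), $\rho_2$ and $\tau$ have the same maximizers among connected graphs on $[N]$. We call these graphs *extremal*, and write $\rho_N^*$ and $\tau_N^*=1/(1-\rho_N^*)$ for the maxima. The problem is to find the extremal graphs and $\tau_N^*$.

## III. Worst-Case Networks

We first define the relevant graphs. Let $m,m'\ge2$ and $m+m'<N$. An *$(m,m')$-dumbbell* is built as follows.

1. Take disjoint sets of $m$ and $m'$ vertices, called the *bells*. In each bell, join one vertex, the *hub*, to all the others.
2. Join the two hubs by a path through the remaining $N-m-m'$ vertices.
3. Add any set of *optional edges* between non-hub vertices of the same bell.

Thus a bell can be anything from a star to a clique, and $\mathbb P_N$ is the $(2,2)$-dumbbell. The following theorem is our main result, and it is proved in Section IV.

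**Theorem 1:** Let $\xi=(3N^2/\pi^2)^{1/3}$. For all sufficiently large $N$, every extremal graph is an $(m,m')$-dumbbell with
$$m,m'\in\{\lfloor\xi\rfloor,\lceil\xi\rceil\},$$
and it remains extremal under any change of its optional edges. Moreover,
$$\frac1{1-\rho_N^*}=\frac{3N^2}{\pi^2}+\frac65\Big(\frac{9N}{\pi^4}\Big)^{1/3}+\frac14+O(N^{-1/3}).\tag{3}$$

Since $\tau(\mathbb P_N)=3N^2/\pi^2+\frac14+o(1)$, the second term of (3) is the effect of the bells. We have not made the threshold on $N$ explicit. The next theorem holds for every $N\ge3$.

**Theorem 2:** With the resistances $r_e$, the effective resistance between any two vertices $u,v$ of a connected graph satisfies
$$\mathcal R(u,v)\le3(N-1),$$
with equality if and only if the graph is a path with ends $u$ and $v$. Consequently,
$$\rho_2\le1-\frac4{3N(N-1)}.$$

### A. The Regret Bound of Dist-UCB

For $M$ arms with gaps $\Delta_k$, the regret bound stated in [1, Theorem 1] is
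$$\sum_{k>1}\Big(\max\Big\{L,\,(3M+1)N,\,\frac{8(1+2\rho_2)^2}{N\Delta_k^2}\log T\Big\}+\frac{2\pi^2}3\Big)\Delta_k .\tag{4}$$
For $\rho_2>0$, the quantity $L$ is the least value such that
$$(t/N-1)\log(1/\rho_2)\ge\log(6Nt)\quad\text{for all }t\ge L.$$
This inequality fails at $t=N$, and for $t>N$ its left side decreases with $\rho_2$. So $L$ and (4) are nondecreasing in $\rho_2$. Substituting $\log(1/\rho_N^*)\sim\pi^2/(3N^2)$ gives the following.

**Corollary 1:** For large $N$, the extremal dumbbells maximize (4) for all $M$, $T$ and $\Delta_k$ simultaneously. The largest value of $L$ is $(12/\pi^2+o(1))N^3\log N$.

The corollary concerns the guarantee (4), not the actual regret of the algorithm.

### B. Time-Varying Graphs and Lazy Weights

Since $\rho_2=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2$, the number $\rho_N^*$ is also the exact worst convergence rate over time-varying graphs that are connected at each step. This is the setting of [6].

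The lazy weights $1/(2(r_e-1))$ of [5] are at least half of the weights used here. Their relaxation time is therefore at most $3N(N-1)/2$, and also at most $(6/\pi^2+o(1))N^2$. Both improve on the bound $8N^2$ of [6].

## IV. Analysis

Both proofs treat the graph as an electrical network.

### A. Electrical Networks

The *energy* of a flow $\theta$ is $\sum_er_e\theta_e^2$. The following standard facts [12] hold in any connected network with positive resistances and Laplacian $\Lambda$. We write $\Lambda^+$ for the pseudoinverse.

*Property 1 (Thomson's principle):* Let $\sum_vf_v=0$. Among flows with net outflow $f_v$ at each vertex $v$, the least energy is $f^\top\Lambda^+f$. It is attained by the currents $(\phi_u-\phi_v)/r_e$, where $\Lambda\phi=f$. In a tree, this is the only flow with these net outflows.

*Property 2 (Effective resistance):* For a unit flow from $u$ to $v$, the least energy is $\mathcal R(u,v)=\phi_u-\phi_v$, and $\phi$ is largest at $u$ and smallest at $v$. Every $g$ satisfies $(g_u-g_v)^2\le\mathcal R(u,v)\,g^\top\Lambda g$.

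Suppose that $\Lambda\phi=f$, and label the vertices so that $\phi_1\ge\dots\ge\phi_N$. An edge $e=(u,v)$ with $u<v$ *crosses cut $j$* if $u\le j<v$. Let $\mathcal C_j$ be the set of edges crossing cut $j$, and put
$$x_j=\phi_j-\phi_{j+1},\qquad x_e=\phi_u-\phi_v,\qquad\theta_e=x_e/r_e,\qquad h_e=r_e\theta_e^2 .$$
Thus $x_e$ is the sum of $x_j$ over the cuts crossed by $e$. Adding the first $j$ equations of $\Lambda\phi=f$ gives
$$\sum_{e\in\mathcal C_j}\theta_e=F_j:=f_1+\dots+f_j.\tag{5}$$

### B. Proof of Theorem 2

Take the potential of the unit current from $u$ to $v$, and label the vertices as above with $u=1$ and $v=N$. Then $F_j=1$ for $1\le j<N$. Define
$$k_j=|\mathcal C_j|,\qquad S_j=\max_{e\in\mathcal C_j}r_e,\qquad \nu_j=\frac{x_j}{\sum_{e\in\mathcal C_j}x_e}.$$
By (5), the last denominator lies in $(0,S_j]$. It follows that
$$x_j\le \nu_jS_j,\qquad \nu_jk_j\le1,\qquad\sum_{j:\,e\in\mathcal C_j}\nu_j\le1\ \text{ for every edge }e.\tag{6}$$

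Lay half-open intervals of lengths $\nu_1,\dots,\nu_{N-1}$ end to end. Let $U$ be uniform on $[0,1)$, and select cut $j$ if its interval meets $U+\mathbb Z$. Cut $j$ is selected with probability $\nu_j$. By (6), no edge crosses two selected cuts.

The selected cuts $j_1<\dots<j_\ell$ divide $[N]$ into consecutive blocks $B_0,\dots,B_\ell$. Every edge lies in one block or joins two consecutive blocks. Let $\alpha_i$ be the largest number of edges of $\mathcal C_{j_i}$ at a single vertex of $B_{i-1}$. Let $\beta_i$ be the corresponding number for $B_i$. Two vertices share at most one edge, so
$$\alpha_i,\beta_i\ge1,\qquad\alpha_i+\beta_i-1\le k_{j_i}.$$

Set $\beta_0=\alpha_{\ell+1}=1$. A vertex $z\in B_{i-1}$ has $s_z\le|B_{i-1}|+|B_i|+\beta_{i-1}$, and a vertex $z\in B_i$ has $s_z\le|B_{i-1}|+|B_i|+\alpha_{i+1}$. Therefore
$$S_{j_i}\le|B_{i-1}|+|B_i|+\beta_{i-1}+\alpha_{i+1}-1 .$$
Summing, and using $\beta_0\le\beta_\ell$ and $\alpha_{\ell+1}\le\alpha_1$, we get
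$$\sum_iS_{j_i}\le2(N-1)+\sum_ik_{j_i}.$$
This also holds when no cut is selected. Taking expectations and applying (6),
$$\mathcal R(u,v)=\sum_jx_j\le\sum_j\nu_jS_j\le2(N-1)+\sum_j\nu_jk_j\le3(N-1).$$

Equality forces $\nu_jk_j=1$ for all $j$. Then every $x_j$ is positive and $x_e=x_j$ for all $e\in\mathcal C_j$. So each edge crosses only one cut, and the graph is the path $1,\dots,N$. That path does attain equality.

Finally, Property 2 gives
$$V(g)\le\frac N4(\max g-\min g)^2\le\frac{3N(N-1)}4\,\mathcal D_{\mathbb G}(g).$$
The bound on $\rho_2$ follows from (2). ∎

### C. Proof of Theorem 1

Fix an extremal graph $\mathbb G$ and write $\tau=\tau_N^*$. Choose $f$ with $\Lambda f=f/\tau$ and $\|f\|^2=N$. Label the vertices so that $f_1\ge\dots\ge f_N$, and use the notation of Section IV-A with $\phi=\tau f$. Then $\sum_eh_e=\tau N$, and the sequence $F_j$ is concave with $F_0=F_N=0$.

By extremality, the Metropolis Laplacian $\Lambda'$ of any connected graph on $[N]$ satisfies
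$$f^\top(\Lambda')^+f\le\tau N.\tag{7}$$
For the path $1,\dots,N$, the left side equals $3\sum_jF_j^2$ by Property 1.

Below, $C$ denotes an absolute constant that may change from line to line. Asymptotic statements are uniform in the choices of $\mathbb G$ and $f$.

**Lemma 1:** Let $\langle j\rangle=\min\{j,N-j\}$. Then
$$|f_v|\le\pi,\qquad\frac{\langle j\rangle}{2\pi}\le F_j\le\pi\langle j\rangle,\qquad f_j-f_{j+1}\le\frac{C\langle j\rangle}N.$$

*Proof:* By Theorem 2 and (1), $(f_1-f_N)^2\le3N\cdot N/\tau\le\pi^2$. This bounds $|f_v|$ and $F_j$ from above. It also gives $\max_jF_j=\frac12\sum_v|f_v|\ge N/(2\pi)$, and the lower bound on $F_j$ follows by concavity. Lastly, (5) and $r_e\le N$ give $\tau(f_j-f_{j+1})=x_j\le NF_j$. ∎

Call an edge a *link* if it is the only edge crossing some cut. The cuts with only one crossing edge divide $[N]$ into intervals, which we call *pieces*. Each link is a bridge joining two consecutive pieces. Removing $\ell$ bridges leaves exactly $\ell+1$ components, so each piece induces a connected graph.

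For a piece $P=\{a+1,\dots,b\}$, write
$$n=b-a,\qquad H_P=\sum_{e\subset P}h_e,\qquad\hat F=\max_{a\le j\le b}F_j.$$
Let $p,q\in P$ be the endpoints of the links at cuts $a$ and $b$, respectively. These links carry currents $F_a$ and $F_b$. If $a=0$ or $b=N$, the corresponding link is absent and the terms involving its endpoint are omitted. Every $z\in P$ has $s_z\le n+2$.

The next lemma is the main use of extremality. A vertex $z$ is said to *own* the edge $(z,z')$ if $s_z>s_{z'}$.

**Lemma 2:** Every edge $e$ that is not a link satisfies
$$h_e\le\sum_{z\in e}\frac1{s_z-1}\sum_{\substack{e'\ne e\\ z\text{ owns }e'}}h_{e'}.\tag{8}$$

*Proof:* Deleting $e$ changes the resistance of another edge $e'$ only if $e'$ is owned by an endpoint $z$ of $e$. In that case the resistance drops from $s_z$ to $s_z-1$. So (8) is equivalent to $\mathcal D_{\mathbb G-e}(\phi)\ge\mathcal D_{\mathbb G}(\phi)$. If $\mathbb G-e$ is connected, this follows from extremality.

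Otherwise, let $A$ be the component of $\mathbb G-e$ containing vertex 1. Since $e$ is not a link, $A$ is not an initial interval. Hence there are $u\in A$ and $v\notin A$ with $v<u$. Let $g^t$ be obtained from $\phi$ by adding $t$ outside $A$.

The function $V(g^t)$ is convex in $t$, and $\phi_u-\phi_v\le0\le\phi_1-\phi_v$. So for some $z\in\{u,1\}$, the choice $t=\phi_z-\phi_v$ gives $V(g^t)\ge V(\phi)$. Add the edge $(z,v)$ to $\mathbb G-e$ to obtain a connected graph $\mathbb G'$. The vector $g^t$ is constant across the new edge, and adding an edge lowers no resistance. Thus
$$\mathcal D_{\mathbb G-e}(\phi)\ge\mathcal D_{\mathbb G'}(g^t)\ge V(g^t)/\tau\ge V(\phi)/\tau=\mathcal D_{\mathbb G}(\phi).\qquad∎$$

**Lemma 3:** Every piece with $n\ge2$ satisfies $H_P\le24\,n^{5/6}\hat F^2$.

*Proof:* Each edge at a vertex $z\in P$ crosses cut $z-1$ or cut $z$. By (5), $\sum_{e'\ni z}\theta_{e'}^2\le2\hat F^2$. If $z$ owns $e'$, then $s_z\ge3$, so $h_{e'}/(s_z-1)\le\frac32\theta_{e'}^2$. Hence (8) gives
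$$h_e\le6\hat F^2\quad\text{for all }e\subset P.\tag{9}$$

Let $K=n^{1/3}$, and let $\mathcal F$ be the set of edges in $P$ with $r_e\le K$. Sum (8) over $e\in\mathcal F$. An edge $e'$ appearing on the right has an owner $z\in P$ with $r_{e'}=s_z\le K$, and its total coefficient is at most
$$\frac{s_z-2}{s_z-1}\le1-\frac1K.$$
Such an edge either belongs to $\mathcal F$ or is one of the at most two links at $P$. In the latter case $h_{e'}\le K\hat F^2$. Rearranging,
$$\sum_{e\in\mathcal F}h_e\le2K^2\hat F^2.\tag{10}$$

Let $Q$ be a shortest path within $P$ from $a+1$ to $b$. Each vertex of $P$ is equal or adjacent to at most three vertices of $Q$, and at most two edges leave $P$. Therefore
$$\sum_{e\in Q}r_e\le2\sum_{z\in Q}s_z\le2(3n+2)\le8n.\tag{11}$$
Apply Cauchy–Schwarz and (10) to the edges of $Q$ in $\mathcal F$. Apply (9) and $\sqrt{r_e}\le r_e/\sqrt K$ to the other edges of $Q$. This yields
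$$\phi_{a+1}-\phi_b\le\sum_{e\in Q}\sqrt{r_eh_e}\le\Big(4K\sqrt n+\frac{8\sqrt6\,n}{\sqrt K}\Big)\hat F\le24\,n^{5/6}\hat F.$$
Finally, (5) gives $H_P=\sum_{e\subset P}\theta_ex_e\le\sum_{a<j<b}F_jx_j\le\hat F(\phi_{a+1}-\phi_b)$. ∎

We now compare each piece with a path on the same vertices. Define the *excess* of a piece with $n\ge2$ by
$$\Gamma_P=H_P+(s_p-3)F_a^2+(s_q-3)F_b^2-3\sum_{a<j<b}F_j^2,$$
and set $\Gamma_P=0$ if $n=1$. A link $(u,v)$ has resistance at most $3+(s_u-3)^++(s_v-3)^+$. Also, $s_p,s_q\ge3$ when $n\ge2$, while $s_p,s_q\le3$ when $n=1$. Hence
$$\tau N=\sum_eh_e\le3\sum_jF_j^2+\sum_P\Gamma_P.\tag{12}$$

Let $\bar F_j$ be the linear interpolation of $F_a$ and $F_b$ on $[a,b]$. Concavity gives $F_j\ge\bar F_j\ge0$, so $F_j^2\ge\bar F_j^2+(F_j-\bar F_j)^2$. Direct summation gives
$$3\sum_{a<j<b}\bar F_j^2=(n-1)\Big(F_a^2+F_b^2+F_aF_b-\frac{(F_b-F_a)^2}{2n}\Big).$$
Together with Lemma 3 and $s_p\le n+2$, this shows that for $n\ge2$,
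$$\Gamma_P\le25\,n^{5/6}\hat F^2-(n+2-s_q)F_b^2-(n-1)F_aF_b-3\sum_{a<j<b}(F_j-\bar F_j)^2.\tag{13}$$
The three subtracted terms are nonnegative. Call a piece *active* if $n\ge2$ and $\Gamma_P\ge0$.

**Lemma 4:** For every $K$ there is a $K'$, independent of $N$, such that every active piece with $n\le K$ has $\min\{a,N-b\}\le K'$.

*Proof:* Suppose that $2\le n\le K$ and that $\min\{a,N-b\}$ is large. By Lemma 1, $F_a$ is large, and $|F_j-F_a|\le\pi K$ for $a\le j\le b$.

Replace the two links at $P$ by edges to two new pendant vertices, and discard the rest of $\mathbb G$. The resulting graph has $n+2$ vertices, and its Metropolis resistances inside $P$ are unchanged. The effective resistance between the pendant vertices is $s_p+\mathcal R_P+s_q$, where $\mathcal R_P$ is the effective resistance from $p$ to $q$ within $P$.

This graph is not a path between the pendant vertices. If it were, every edge of $P$ would carry a current of at least $F_a-\pi K>0$ in $\mathbb G$, directed from $p$ toward $q$. The vertices would then occur in the order $a+1,\dots,b$. Only one edge would cross cut $a+1$, contrary to the definition of a piece.

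There are finitely many graphs on at most $K+2$ vertices. So Theorem 2 provides $c_K>0$ with
$$s_p+\mathcal R_P+s_q\le3(n+1)-c_K.$$
The net outflows of the currents inside $P$ differ by $O_K(1)$ from those of a flow of value $F_a$ from $p$ to $q$. By Property 1, $H_P=\mathcal R_PF_a^2+O_K(F_a+1)$. Thus $\Gamma_P\le-c_KF_a^2+O_K(F_a+1)$, which is negative for large $F_a$. ∎

**Lemma 5:** We have $\tau=(3/\pi^2+o(1))N^2$, and every active piece has $o(N)$ vertices.

*Proof:* Fix $K$. By (13), the pieces with $n>K$ contribute at most $CK^{-1/6}N^3$ to $\sum_P\Gamma_P$. By Lemmas 1 and 4 and (13), the other pieces contribute at most $O_K(1)$. Since $K$ is arbitrary, (12) gives
$$\tau(\mathbb P_N)N\le\tau N\le3\sum_jF_j^2+o(N^3)\le\tau(\mathbb P_N)N+o(N^3).$$
This proves the first claim.

It also shows that $f$ nearly maximizes the Rayleigh quotient of $\Lambda^+$ for the path. The ratio of the two largest eigenvalues of that matrix tends to 4. So $f$ is within Euclidean distance $o(\sqrt N)$ of one of the vectors $\pm\sqrt2\cos((j-\frac12)\pi/N)$. By Cauchy–Schwarz and $F_j\ge0$,
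$$F_j=\frac{\sqrt2N}\pi\sin\frac{\pi j}N+o(N)\quad\text{uniformly in }j.$$
If $n\ge\eta N$ for a fixed $\eta>0$, strict concavity of the sine makes the last sum in (13) at least $c_\eta N^3$ for some $c_\eta>0$. The positive term in (13) is $O(N^{17/6})$, so the piece is not active for large $N$. ∎

Call a piece *left* if $a\le N-b$. From now on, let $P=\{a+1,\dots,b\}$ be the last active left piece. Define the excess of the whole initial segment $[b]$ by
$$\Gamma_{\rm left}=\sum_{e\subset[b]}h_e+(s_q-3)F_b^2-3\sum_{j<b}F_j^2.$$
If there is no active left piece, set $b=0$ and $\Gamma_{\rm left}=0$. The corresponding quantity for a star on $[m]$ with hub $z$ is
$$\Phi(m,z)=(m+1)\sum_{v\in[m]\setminus\{z\}}f_v^2+(m-2)F_m^2-3\sum_{j<m}F_j^2 .$$

**Lemma 6:** For large $N$, we have $b=o(N)$, and there exist $2\le m=o(N)$ and $z\in[m]$ with $\Gamma_{\rm left}\le\Phi(m,z)$. The inequality is strict unless $b\ge2$ and $q$ is adjacent to every other vertex of $[b]$.

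*Proof:* First suppose that $P$ exists and $n>K_0$, where $K_0$ is a sufficiently large absolute constant. Lemma 5 gives $b\le N/2+o(N)$. By Lemma 1,
$$F_a\ge a/(2\pi),\qquad F_b\ge b/(4\pi),\qquad \hat F\le\pi b.$$
Since $\Gamma_P\ge0$, inequality (13) yields
$$(n+2-s_q)b^2+nab\le Cn^{5/6}b^2.$$
Thus $a\le Cn^{-1/6}b\le b/2$, and so $b\le2n=o(N)$. Let $t$ be the number of vertices of $[b]\setminus\{q\}$ not adjacent to $q$. Then
$$t=b+1-s_q\le a+(n+2-s_q)\le Cb^{5/6}.$$

The currents inside $[b]$ form the least-energy flow that sends $f_v$ from each $v\ne q$ to $q$. We compare it with a trial flow. Each neighbor $v$ of $q$ sends $f_v$ directly to $q$. Each of the other $t$ vertices uses a shortest path within $[b]$.

All resistances in $[b]$ are at most $b+1$, so the direct part has energy at most $(b+1)\sum_{v\in[b]\setminus\{q\}}f_v^2$. As in (11), each shortest path has total resistance at most $8b$. By the triangle inequality, the sum of the $t$ path flows has energy at most $8\pi^2t^2b$. Each path contains one edge at $q$, so the cross term is at most $2\pi^2t(b+1)$. By Property 1,
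$$\sum_{e\subset[b]}h_e\le(b+1)\sum_{v\in[b]\setminus\{q\}}f_v^2+Ct^2b.$$
Consequently,
$$\Phi(b,q)-\Gamma_{\rm left}\ge tF_b^2-Ct^2b\ge t\Big(\frac{b^2}{16\pi^2}-Cb^{11/6}\Big).$$
For $K_0$ large, this is nonnegative, and it is positive unless $t=0$.

In the remaining case, Lemma 4 bounds $b$ by an absolute constant. Each edge in $[b]$ has $r_e\le b+1$ and $\theta_e\le\pi b$, so $\Gamma_{\rm left}\le C$. For fixed $m$, Lemma 1 gives $f_v=f_1+o(1)$ for $v\le m$, and hence
$$\Phi(m,m)=\tfrac12(m+1)(m-2)f_1^2+o(1).$$
Since $f_1\ge1/(2\pi)$, a sufficiently large constant $m$ gives $\Phi(m,m)>\Gamma_{\rm left}$. ∎

**Proposition 1:** For large $N$, every extremal graph is an $(m,m')$-dumbbell with $m,m'=o(N)$. Every dumbbell with the same $m,m'$ is also extremal.

*Proof:* Reversing the labels and replacing $f$ by $-f$ gives the counterpart of Lemma 6 at the right end. Write the two inequalities as $\Gamma_{\rm left}\le\Phi$ and $\Gamma_{\rm right}\le\Phi'$. The two end segments have size $o(N)$, and no piece between them is active. The argument for (12) gives
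$$\tau N\le3\sum_jF_j^2+\Gamma_{\rm left}+\Gamma_{\rm right}+\sum_{P\text{ between}}\Gamma_P\le3\sum_jF_j^2+\Phi+\Phi'.$$

Join the hubs of the two comparison stars by a path through the remaining vertices in increasing order. By Property 1, the last expression equals $f^\top(\Lambda')^+f$ for this tree. By (7), equality holds throughout. So every piece between the end segments is a single vertex, and neither application of Lemma 6 is strict. Thus $\mathbb G$ is a dumbbell.

In an $(m,m')$-dumbbell, the edges at the two hubs have resistances $m+1$ and $m'+1$, whatever the optional edges are. Consider the vectors that are constant on the non-hub vertices of each bell. They form an invariant subspace on which $\Lambda$ does not depend on the optional edges. A vector $g$ orthogonal to this subspace is supported on the non-hub vertices of the bells, so $g^\top\Lambda g\ge\|g\|^2/N$. Since $1/\tau<1/N$, the eigenvalue $1/\tau$ occurs in the first subspace. It is therefore shared by all $(m,m')$-dumbbells. ∎

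It remains to find the sizes of the bells.

*Proof of Theorem 1:* By Proposition 1, it suffices to consider an extremal dumbbell without optional edges. Label it from left to right, with left hub $m$. Put $s=m+1$, $\gamma=1/\tau$ and $\lambda=1-\gamma$.

Solving the eigenvector equations from the left gives, up to a nonzero factor, the following sequence $u^s$ with partial sums $U^s$:
$$u^s_1=\dots=u^s_{s-2}=1,\qquad u^s_{s-1}=1-s\gamma,\qquad u^s_s=1-s^2\gamma\lambda,$$
$$U^s_{s-1}=s\lambda-1,\qquad U^s_s=s\lambda(1-s\gamma),\qquad u^s_{j+1}=u^s_j-3\gamma U^s_j\quad(j\ge s).\tag{14}$$
Let $f$ now denote the eigenvector with $f_j=u^s_j$ for $j\le N-m'$.

Consider the dumbbell in which $s$ is replaced by $\tilde s=s\pm1\ge3$, and let $\Lambda'$ be its Laplacian. Put $k=\max\{s,\tilde s\}$. Since $s=o(N)$, both $u^s_k$ and $u^{\tilde s}_k$ are $1+o(1)$. Define $g_j=f_ku^{\tilde s}_j/u^{\tilde s}_k$ for $j\le k$, and $g_j=f_j$ for $j\ge k$. Then $\sum_jg_j=f_k\zeta$, where
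$$\zeta=\frac{U^{\tilde s}_{k-1}}{u^{\tilde s}_k}-\frac{U^s_{k-1}}{u^s_k}=o(N).$$
The vector $(\Lambda'-\gamma I)g$ vanishes except at $k$, and its entries sum to $-\gamma f_k\zeta$. Hence
$$g^\top\Lambda'g-\gamma V(g)=-\gamma f_k^2\,\zeta\,(1-\zeta/N).$$
Extremality makes the left side nonnegative, so $\zeta\le0$.

Expanding (14) gives $U^{s+1}_su^s_{s+1}-U^s_su^{s+1}_{s+1}=\gamma\Psi(s)$, where
$$\Psi(s)=s\lambda\Big(1-\gamma(s-2)\big(s(s+1)\lambda+1\big)\Big)-1.$$
Thus $\Psi(s)\le0$, and $\Psi(s-1)\ge0$ provided $s\ge4$.

Note that $\tau\le\tau/\lambda\le\tau+2$. Multiplying $\Psi(s)\le0$ by $\tau/\lambda$ gives
$$(s-1)\tau-2\le s(s-2)(s^2+s+1)=(s-1)s^3-s^2-2s.$$
So $\tau<s^3$, and in particular $m\ge4$ for large $N$. Similarly, $\Psi(m)\ge0$ gives
$$(m-1)\tau\ge\lambda m(m-2)(m^2+m+1)\ge\lambda(m-1)(m^3-m-4).$$
We conclude that
$$m^3-m-6\le\tau<(m+1)^3.\tag{15}$$
The same bounds hold for $m'$.

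Write $3\gamma=4\sin^2(\omega/2)$ with $\omega\in(0,\pi)$. By Lemma 5, $N\omega\to\pi$. For $j\ge s$, the solution of (14) has the form
$$u_j^s=A\cos\big((j-\tfrac12)\omega+\delta\big),\qquad U^s_j=\frac{A\sin(j\omega+\delta)}{2\sin(\omega/2)}.$$
Put $y=s\omega$. By (15), $s=\tau^{1/3}+O(1)$, and hence $y^3=3\omega(1+O(y^2))$. The values at $j=s$ give
$$\begin{aligned}\tan(y+\delta)&=\frac{U^s_s\sin\omega}{u^s_s-\frac32\gamma U^s_s}=\frac{y\,(1-y\omega/3+O(y^6))}{1-y^2/3-y\omega/2+O(y^6)}\\&=y+\frac{y^3}3+\frac{y^5}9+\frac{y^2\omega}6+O(y^7).\end{aligned}$$
Since $\tan y=y+y^3/3+2y^5/15+O(y^7)$, we may take
$$\delta=\frac{y^2\omega}6-\frac{y^5}{45}+O(y^7)=\frac{\omega}{10}(3\omega)^{2/3}+O(\omega^{7/3}).$$

The right bell gives a phase $\delta'$ with the same expansion. The two cosine representations of $f$ agree along the path, so $N\omega+\delta+\delta'$ is a multiple of $\pi$. As $N\omega\to\pi$, it equals $\pi$. Therefore
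$$\frac\pi\omega=N+\frac15\Big(\frac{3\pi}N\Big)^{2/3}+O(N^{-4/3}).$$
Substituting into $\tau=3/\omega^2+\frac14+O(\omega^2)$ proves (3).

Finally, (1) and (3) give $\xi^3\le\tau\le\xi^3+O(N^{1/3})$. By (15), $\xi-1<m<\xi+1$ for large $N$, and likewise for $m'$. ∎

## V. An Example

Theorem 1 concerns large networks, but the path already fails to be extremal at $N=8$. Add the edges $(1,3)$ and $(6,8)$ to $\mathbb P_8$. The result is a $(3,3)$-dumbbell.

The sequence (14) with $s=4$ extends to an antisymmetric eigenvector with eigenvalue $\gamma$ when $u^4_5=-u^4_4$. This condition reads
$$2\gamma(1-\gamma)(11-12\gamma)=1.$$
The left side vanishes at $\gamma=0$ and exceeds 1 at $\gamma=0.0507$. So the dumbbell has $1-\rho_2<0.0507$, whereas the path has $1-\rho_2=\frac23(1-\cos\frac\pi8)>0.05074$. The two added edges therefore increase $\rho_2$.

## VI. Conclusion

We have shown that, for large $N$, Metropolis averaging is slowest on dumbbells with about $(3N^2/\pi^2)^{1/3}$ agents in each bell. We have computed their relaxation time up to a vanishing error, which also identifies the worst case of the regret guarantee of Dist-UCB. Two problems remain open. One is whether the extremal graphs are dumbbells for every $N\ge5$. The other is to find the sharp constant for the lazy Metropolis weights of [5].
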